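# Directed Networks with Hidden Variables That Have No Rational Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Near almost every parameter value, a Bayesian network with hidden variables can be described by $d$ non-redundant parameters, where $d$ is the rank of a Jacobian matrix. We show that this local description cannot in general be made global by rational formulas. We construct multinomial, Gaussian, and sigmoid networks for which no rational parameterization, with any number of parameters, has a rational right inverse. For these networks, every rational parameterization by $d$ unconstrained real parameters is at least two-to-one almost everywhere. For multinomial and Gaussian networks we prove more: every variety that is unirational over $\mathbb Q$ is stably birational to the Zariski closure of the model of some network. The networks are very large, but none of their parameters is fixed or tied to another.

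## 1 Introduction

When some variables of a Bayesian network are hidden, different parameter values can give the same observable distribution. Geiger, Heckerman, and Meek (1996) measured this redundancy by the generic rank $d$ of the Jacobian of the map from the network parameters $\boldsymbol\theta$ to the observable parameters $W$. Their score charges a network for $d$ parameters, because a small piece of the model can be described by $d$ coordinates.

We ask whether such a description can be made global. Call $d$ rational functions of $W$ *rational coordinates* if, almost everywhere on the model, $W$ is in turn a rational function of them. Such coordinates are non-redundant and identifiable, and they have closed-form estimates.

Consider their example $A\to C\leftarrow H\to D\leftarrow B$, with binary variables and $H$ hidden. It has eleven parameters and dimension nine. The observable distribution is determined by the means of $A$ and $B$, the four conditional means of $C$ given $A$ and of $D$ given $B$, and the $2\times2$ matrix $\operatorname{cov}(C,D\mid a,b)$. This matrix has rank one, so three of its entries and the six means are rational coordinates.

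Rational coordinates have been found for binary hidden Markov models (Critch, 2013) and for many linear structural equation models (Foygel, Draisma, and Drton, 2012). They exist for every discrete network whose hidden variables have unrestricted state spaces (Evans, 2018; Evans and Richardson, 2019). Boege and Solus (2024) use rationally invertible parameterizations to compute the constraints of a model.

The known negative results are of two kinds. A model can have singular points (Geiger et al., 2001; Rusakov and Geiger, 2005), and its usual parameters can be ambiguous in ways that relabeling the hidden states does not explain (Allman et al., 2015). Neither phenomenon excludes rational coordinates, since the first concerns a set of measure zero and the second concerns one parameterization. We know of no earlier network that was shown to lack them.

In geometric terms, every model is unirational, and we are asking whether it is rational. For general varieties this is the Lüroth problem, whose answer is negative (see Beauville, 2015). A network, however, is specified only by a graph and the numbers of states, so one cannot simply write a chosen polynomial into it. Our main theorem says that this limitation makes no difference: once additional free parameters are disregarded, networks realize every variety that is unirational over $\mathbb Q$. The statement is in the spirit of the universality theorems of Mnëv (1988) and Vakil (2006). The difficulty here is that we cannot impose any equation on the parameters. We can only arrange for certain functions of them to be observable.

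In Section 3, we state the main theorem and derive the obstructions to reparameterization. In Section 4, we encode polynomials in the entries of a matrix. In Sections 5 and 6, we realize this matrix in multinomial and Gaussian networks. In Section 7, we obtain the same obstructions, though not universality, for sigmoid networks.

## 2 Background

We use the three families of Geiger et al. (1996). In a *multinomial* network, each variable has an unrestricted conditional probability table. In a *Gaussian* network, each variable is a linear regression on its parents, with its own intercept, coefficients, and variance. In a *sigmoid* network, each variable takes values in $\{0,1\}$ and has log odds $a_i+\sum_j b_{ji}x_j$ given its parents. The vector $W=g(\boldsymbol\theta)$ lists the joint probabilities of the observable variables or, in the Gaussian case, their means and covariances. For sigmoid networks we let $\boldsymbol\theta$ consist of the $e^{a_i}$ and $e^{b_{ji}}$, so that $g$ is always rational.

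Treat the free parameters of a network $S$ as indeterminates. The *observable field* of $S$ is
$$F(S)=\mathbb Q(W)\subseteq\mathbb Q(\boldsymbol\theta).$$
It is the function field of the Zariski closure $M$ of the range of $g$, and its transcendence degree is $d$. We call $M$ the *variety of* $S$ and write $\mathbb C(M)=\mathbb C(W)$.

A *free extension* of a field $K$ is a field $K(u_1,\dots,u_r)$ in which the $u_i$ are algebraically independent over $K$. Two varieties are *stably birational* if their function fields have isomorphic free extensions. A *rational parameterization* of $S$ is a rational map $h$ in $k$ variables, with real coefficients, whose image has Zariski closure $M$. A *rational right inverse* of $h$ is a rational map $\psi$ such that $h(\psi(W))$ is defined and equals $W$ on a dense open subset of $M$.

Our obstruction is the unramified Brauer group $\mathrm{Br}_u(F)$, a subgroup of the Brauer group of a finitely generated field $F\supseteq\mathbb C$. For a finite group $G$, let $B_0(G)$ consist of the classes in $H^2(G,\mathbb Q/\mathbb Z)$ that vanish on every abelian subgroup generated by two elements. We use the following results of Saltman (1984, 1990) and Bogomolov (1988). They are collected in Hoshi, Kang, and Kunyavskii (2012, Sections 1 and 3) and Hoshi, Kang, and Yamasaki (2016, Section 2).

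* **(B1)** An inclusion $F\subseteq F'$ maps $\mathrm{Br}_u(F)$ into $\mathrm{Br}_u(F')$. This map is an isomorphism for a free extension. In particular, $\mathrm{Br}_u(\mathbb C(t_1,\dots,t_n))=0$.
* **(B2)** If a dominant rational map from an affine space to $M$ has a rational right inverse (that is, $M$ is retract rational), then $\mathrm{Br}_u(\mathbb C(M))=0$.
* **(B3)** Let $G$ act faithfully on $\mathbb C(t_1,\dots,t_n)$. If the action is linear, then $\mathrm{Br}_u$ of the fixed field is $B_0(G)$. If each element sends the $t_i$ to Laurent monomials with coefficient 1, then $\mathrm{Br}_u$ of the fixed field contains $B_0(G)$.
* **(B4)** For every prime $p$, there is a $p$-group $G_p$ with $B_0(G_p)\ne0$.

If $G'\to G$ is a split surjection, then inflation embeds $B_0(G)$ in $B_0(G')$. This follows from the definition, because restriction along the splitting undoes inflation.

## 3 Networks Without Rational Coordinates

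By definition, $F(S)$ is a subfield of a field of rational functions. Up to free extension, this is its only property.

**Theorem 1** *Let $K$ be any subfield of $\mathbb Q(t_1,\dots,t_n)$. There are a multinomial network and a Gaussian network whose observable fields are isomorphic to free extensions of $K$. In both, the observable variables are leaves and no directed path has more than three arcs. In the multinomial network, the hidden variables are binary and the observable variables have at most four states.*

The proof occupies Sections 4 to 6. We first draw its consequences.

**Theorem 2** *For every $m\ge2$, there are a multinomial network, a Gaussian network, and a sigmoid network, each with the following properties.*

*(a) No rational parameterization, with any number of parameters, has a rational right inverse. In particular, there are no rational coordinates.*

*(b) Let $h$ be a rational parameterization with $d$ parameters. For almost every $\phi\in\mathbb R^d$, the equation $h(\phi')=h(\phi)$ has a real solution $\phi'\neq\phi$, and its number of complex solutions is divisible by every prime $p\le m$.*

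*(c) The variety $M$ is not the variety of any multinomial network whose generic complex parameters are determined by $W$ up to relabeling of the hidden states.*

**Proof:** Let $G=\prod_{p\le m}G_p$. By (B4) and the remark after it, $B_0(G)$ has an element of order $p$ for every prime $p\le m$. Let $G$ permute indeterminates $(t_\sigma)_{\sigma\in G}$ by translation, and apply Theorem 1 to $K=\mathbb Q(t_\sigma:\sigma\in G)^G$. Then $\mathbb C(M)$ is a free extension of $\mathbb C(t_\sigma:\sigma\in G)^G$. By (B1) and (B3), $\mathrm{Br}_u(\mathbb C(M))$ contains $B_0(G)$. Theorem 3 in Section 7 supplies a sigmoid network with the same property. Part (a) now follows from (B2).

In part (b), $h$ makes $\mathbb C(\phi)$ an extension of $\mathbb C(M)$ of some finite degree $D$, and a generic fiber of $h$ has $D$ complex points. By (B1), restriction to $\mathbb C(\phi)$ annihilates $\mathrm{Br}_u(\mathbb C(M))$. Restriction followed by corestriction is multiplication by $D$, so every prime $p\le m$ divides $D$. In particular, $D$ is even. For real $\phi$, the non-real solutions come in conjugate pairs. Hence the number of real solutions is even, and $\phi$ is one of them.

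In part (c), the relabelings form a product $\Sigma$ of symmetric groups. They act faithfully on the parameters, and linearly if the uniform tables are taken as the origin. If the generic fibers are orbits, then $\mathbb C(M)$ is the fixed field of this action, and its unramified Brauer group is $B_0(\Sigma)$. But the natural permutation representation of $\Sigma$ has a rational fixed field, generated by elementary symmetric functions. Thus $B_0(\Sigma)=0$ by (B1) and (B3), a contradiction. □

The second solution in (b) may lie outside a restricted range for $\phi$, so inequality constraints may restore uniqueness. By (a), they never yield a rational formula for $\phi$. The theorem does not affect arguments that need only local coordinates.

## 4 Encoding Polynomials in a Matrix

A *pattern* consists of finitely many rows and columns, some of which are designated *core*. Each core row $i$ has a type $\rho(i)\in\{1,2\}$, and each core column $j$ belongs to a group $c(j)$. A *generic matrix* for the pattern is a matrix $Y$ with
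$$Y_{ij}=x_i\,w_{\rho(i)c(j)}\,y_j\qquad\text{when $i$ and $j$ are both core,}\tag{1}$$
in which the $x_i$, $w_{\rho c}$, $y_j$, and all remaining entries are algebraically independent. A *form* is an integer linear combination of entries.

Eq. 1 is the shape of a covariance along a path of hidden variables. We first show that it supplies all the nonlinearity we need. As in Bass, Connell, and Wright (1982), we lower degrees by adjoining variables.

**Lemma 1** *For every $K$ as in Theorem 1, there are a pattern with only core rows and columns, and finitely many forms, such that the forms generate a field isomorphic to a free extension of $K$.*

**Proof:** The field $K$ is finitely generated, say by $f_1/f_0,\dots,f_r/f_0$ with $f_k\in\mathbb Z[t]$. With a new variable $t_0$, the polynomials $t_0f_0,\dots,t_0f_r$ generate the free extension $K(t_0f_0)$. We may therefore assume that $K=\mathbb Q(f_1,\dots,f_r)$, where the $f_k$ are integer polynomials of degree at most $D$.

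Take two *base rows*, one of each type, and give every group two columns. In group $c$, the base rows read
$$\begin{pmatrix}p_c&p_cs_c\\ q_c&q_cs_c\end{pmatrix}.$$
Any further row is a multiple of a base row by a factor $z$ of its own. By Eq. 1, all the $p_c,q_c,s_c$, and $z$ are algebraically independent.

Create groups $0,1,\dots,n$, and identify $t_l$ with $q_l/q_0$. Select the forms $p_0$ and $q_0$, and put $v_0=p_0$. Now go through the exponent vectors $\alpha$ with $1\le|\alpha|\le D$ in order of degree. Choose a factorization $t^\alpha=t^\beta t_l$, create a new group $\alpha$, and select the forms
$$a_\alpha=p_\alpha-v_\beta,\qquad q_\alpha,\qquad b_\alpha=q_\alpha s_\alpha-q_l .$$
The entry $v_\alpha=p_\alpha s_\alpha$ then satisfies
$$\frac{v_\alpha}{p_0}=\Big(\frac{v_\beta}{p_0}+\frac{a_\alpha}{p_0}\Big)\Big(\frac{q_0}{q_\alpha}\,t_l+\frac{b_\alpha}{q_\alpha}\Big).\tag{2}$$

Call $\ell/\ell'$ a *multiplier* if $\ell$ and $\ell'$ are nonzero integer combinations of selected forms, all from the same base row. Let $\Lambda$ be the ring generated by the multipliers. Each multiplier is a unit of $\Lambda$. By Eq. 2 and induction, $v_\alpha/p_0\in\Lambda[t]$ is a unit times $t^\alpha$ plus terms of lower degree. (When $\beta=0$, the first factor is the multiplier $(p_0+a_\alpha)/p_0$.) Hence each $p_0f_k$ is a $\Lambda$-linear combination of the entries $v_\alpha$.

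It remains to turn these combinations into forms. Let $L$ denote the field generated by the forms selected so far, so that $\Lambda\subseteq L$. Given a form $u$ and a multiplier $\ell/\ell'$, add a row equal to $z$ times the relevant base row, and select the form $z\ell'-u$. Then the form
$$z\ell=\frac{\ell}{\ell'}\,u+\frac{\ell}{\ell'}\,(z\ell'-u)$$
differs from $(\ell/\ell')u$ by an element of the enlarged field $L$. Repeating this step and taking sums, we obtain forms $u_k$ with $u_k-p_0f_k\in L$.

The forms selected up to this point are algebraically independent over $\mathbb Q(t)$. Indeed, $p_0$ and $q_0$ are, and each later form is a nonconstant affine function of an indeterminate that occurs neither in $t$ nor in an earlier form. Finally, select $u_1,\dots,u_r$. The resulting field is $L(f_1,\dots,f_r)$, a free extension of $K$. □

A network will give us linear combinations with generic coefficients, whereas forms have integer coefficients. If the combinations follow the edges of a tree, however, their coefficients can be removed by rescaling. This observation leads to the next definition.

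A *diagram* is a pattern together with a tree on its rows, a tree on its columns, and a set of cells. A *row site* is a row or an edge of the row tree, and *column sites* are defined likewise. A *cell* is a pair $(\sigma,\tau)$ consisting of a row site and a column site. We identify a row or column with its unit vector, and an edge with the difference of its two ends, in either order. The *value* of the cell is $\sigma^{\mathsf T}Y\tau$.

The *graph* $\Gamma$ of a diagram has a vertex for each site and an extra vertex $e^*$, called a *probe*, for each tree edge $e$. Each cell is an edge of $\Gamma$. In addition, $e^*$ is joined to $e$ and to the two ends of $e$. This graph is bipartite, with the row sites and the probes of column edges on one side.

**Lemma 2** *For every $K$ as in Theorem 1, there is a diagram whose cell values generate a field isomorphic to a free extension of $K$, and in which*

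*(a) every tree edge has an end that is not core;*

*(b) $\Gamma$ has no 4-cycle;*

*(c) no two cells of the kind (edge, edge) share a site.*

**Proof:** Start from Lemma 1. For each core entry $Y_{ij}$, add a non-core row and column, which cross in an entry $Z_{ij}$. Replace $-Y_{ij}$ by $Z_{ij}$ in the forms, and add the forms $Y_{ij}+Z_{ij}$. The field undergoes a free extension. Discard zero forms and double the others. Each form is now a sum of at least two entries, with repetition allowed. We call these entries *inputs*.

All further rows and columns are non-core. Add a hub row $o$ and a hub column $o'$, and start the two trees as stars centered on them. For a row or column $i$ adjacent to its hub, write $[i]$ for the connecting edge. Take $(o,o')$ as the first cell. No other cell will have a hub as a site. At this stage $\Gamma$ is a tree.

Write $a\equiv b$ if $a-b$ is an integer combination of cell values. Call a position $(i,j)$ *ready* if $i$ and $j$ are adjacent to their hubs and none of $(i,j)$, $([i],j)$, $(i,[j])$ is a cell. The inputs are ready.

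*Adding two entries.* Let $(i,j)$ and $(i',j')$ be ready, and possibly equal. Attach a new row $u$ to $i$ by an edge $e$, and attach a new column $k$ to its hub. The five cells
$$(e,j),\quad(u,[j]),\quad(u,[k]),\quad(e,k),\quad([i],k)$$
give
$$Y_{ij}\equiv Y_{uj}\equiv Y_{uo'}\equiv Y_{uk}\equiv Y_{ik}\equiv Y_{ok}.$$
Symmetrically, attach a new column $v$ to $j'$ by an edge $e'$, and attach a new row $l$ to its hub. The cells
$$(i',e'),\quad([i'],v),\quad([l],v),\quad(l,e'),\quad(l,[j'])$$
give $Y_{i'j'}\equiv Y_{lo'}$. The cell $([l],[k])$ has value $Y_{lk}-Y_{lo'}-Y_{ok}+Y_{oo'}$. After adding it, we have
$$Y_{lk}\equiv Y_{ij}+Y_{i'j'}.$$
The position $(l,k)$ is ready. Each new cell has a new site, so positions that were ready remain so.

This step creates no 4-cycle. The first row of the following table is an induced hexagon in $\Gamma$, and the second row gives the only other neighbor of each vertex.

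| hexagon | $e$ | $e^*$ | $u$ | $[k]$ | $[k]^*$ | $k$ |
|---|---|---|---|---|---|---|
| other neighbor | $j$ | $i$ | $[j]$ | $[l]$ | $o'$ | $[i]$ |

The six other neighbors are distinct. A 4-cycle meeting the hexagon would therefore require two cyclically consecutive ones to be adjacent. Readiness excludes $(i,j)$, $(i,[j])$, and $([i],j)$. The pair $([l],[j])$ is not a cell, and neither are the two pairs containing $o'$. The remaining six new vertices form a second hexagon, to which the symmetric argument applies.

*Completing a form.* Compute each form by successive additions in which the second operand $(i',j')$ is always an input. After the last addition, make its output position $(l,k)$ a cell, and never use that position again. A 4-cycle through this cell would need an edge between $\{e,[i],[k]^*\}$ and $\{e',[j'],[l]^*\}$. The table and its symmetric counterpart leave only the candidate $([i],[j'])$. It is not a cell, because every (edge, edge) cell uses a column created by an addition, and $j'$ is not such a column.

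Thus (b) holds, and (a) and (c) hold by construction. The cell $(o,o')$ and the eleven cells of each addition, taken in order, each involve a new indeterminate entry. Their values are therefore algebraically independent over the field of the inputs. Modulo these values, the remaining cell values are the given forms. □

## 5 Multinomial Networks

A network reveals the whole joint distribution of its observable variables, whereas we want it to reveal only chosen covariances. We begin by making the unwanted information free.

Consider a set of leaves in a multinomial network $S$. If a leaf $A$ has states $0,\dots,r_A-1$, its *indicators* are the variables $A^s=\mathbf 1[A=s]$ for $s\ge1$. A *moment* with *support* $Q$ is an expectation $\mathbb E\prod_{A\in Q}A^{s_A}$. The moments with nonempty support are affine coordinates for the joint distribution of the leaves.

Let $\Gamma$ be a graph on these leaves. Call $Q$ *linked* if $|Q|\ge2$ and $Q$ induces a connected subgraph of the complement of $\Gamma$. Form $S^+$ by giving each pair of leaves that are nonadjacent in $\Gamma$ a large number of new hidden binary parents. Each new parent is a root and has just those two children.

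Averaging each leaf's table over its new parents turns the parameters $\boldsymbol\theta^+$ of $S^+$ into parameters $\boldsymbol\theta$ of $S$. This polynomial map is onto, so we may regard $\mathbb Q(\boldsymbol\theta)$ as a subfield of $\mathbb Q(\boldsymbol\theta^+)$. The perturbations in the next proof are related to those of Evans (2018).

**Lemma 3** *If enough roots are added, the following statements hold.*

*(i) Moments supported on one leaf or on an edge of $\Gamma$ are the same in $S^+$ as in $S$.*

*(ii) The moments of $S^+$ with linked support are algebraically independent over $\mathbb Q(\boldsymbol\theta)$.*

*(iii) Suppose that $\Gamma$ is bipartite and has no 4-cycle. Suppose also that, whenever $B$ and $B'$ are distinct neighbors of $A$, the matrix of covariances in $S$ between the indicators of $A$ and the functions of $\mathbf{Pa}_B\cup\mathbf{Pa}_{B'}$ has generic rank $r_A-1$. Then all moments with nonempty support that are not covered by (i) are algebraically independent over $\mathbb Q(\boldsymbol\theta)$.*

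**Proof:** Part (i) holds because adjacent leaves share no new parent. For the other parts, it suffices to show that, for generic real $\boldsymbol\theta$, any prescribed values of the moments in question are attained by some $\boldsymbol\theta^+$ that averages to $\boldsymbol\theta$. Only polynomial identities are at issue, so table entries may be negative.

Let the new roots be uniform signs $\pm1$. A *perturbation* consists of a linked set $Q$, states $s=(s_B)_{B\in Q}$ with $s_B\ge1$, and a function $h_B$ of the old parents of each $B\in Q$. Choose a spanning tree of $Q$ in the complement of $\Gamma$, and reserve one root on each of its edges for this perturbation alone. To the entry $p(B=s_B\mid\text{parents})$, add $h_B$ times the product of the reserved signs at $B$. Subtract the same quantity from $p(B=0\mid\text{parents})$. The averaged table does not change.

A moment is the expectation of a product of table entries. Expand this product. Since the spanning trees are connected, a term survives averaging over the signs only if every perturbation that it uses at one leaf is used at all the leaves of that perturbation. Thus a perturbation on $(Q,s)$ affects only moments whose support contains $Q$ and whose states agree with $s$ on $Q$. It adds exactly $\mathbb E\prod_Bh_B$ to the moment $(Q,s)$ itself. Using constant functions and treating the sets $Q$ in order of size, we can prescribe all linked moments. This proves (ii).

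In (iii), a set of at least two leaves that is not linked splits into two parts that are completely joined in $\Gamma$. One part is a single leaf $A$, because there is no 4-cycle. Hence the set is either an edge or has the form $Q\cup\{A\}$, where $Q$ consists of at least two neighbors of $A$. In the latter case $Q$ is linked, because $\Gamma$ is bipartite, and $A$ is its only common neighbor.

We set the moments on $Q\cup\{A\}$ at the same time as those on $Q$. Every function $h$ of the old parents of the leaves in $Q$ is a sum of boundedly many products $\prod_Bh_B$. Using one perturbation on $(Q,s)$ for each product, we add $\mathbb E h$ to the moment $(Q,s)$ and $\mathbb E[A^th]$ to its extension by $A^t$. By the rank hypothesis, these $r_A$ increments can be chosen arbitrarily. Every linked subset of $Q\cup\{A\}$ lies in $Q$, so later perturbations do not disturb these moments. The number of roots used does not depend on $\boldsymbol\theta$ or on the prescribed values. □

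**Proof of Theorem 1 for multinomial networks:** Fix a diagram from Lemma 2, with graph $\Gamma$.

*The hidden variables.* Let $S_1$ have the following variables, all with values in $\{0,1\}$.

* There are two roots, $R_1$ and $R_2$.
* Each group $c$ has a variable $C_c$ with parents $R_1$ and $R_2$.
* Each row $i$ has a variable $U_i$. Its parent is $R_{\rho(i)}$ if $i$ is core, and otherwise it has none.
* Each column $j$ has a variable $V_j$. Its parent is $C_{c(j)}$ if $j$ is core, and otherwise it has none.

For core $i$ and $j$, the covariance $X_{ij}=\operatorname{cov}(U_i,V_j)$ has the form of Eq. 1. Here $x_i$ and $y_j$ are the slopes of $U_i$ and $V_j$ on their parents, and $w_{\rho c}=\operatorname{cov}(R_\rho,C_c)$. These quantities are algebraically independent, since they are controlled by separate tables and $(w_{1c},w_{2c})$ is a surjective linear function of the table of $C_c$.

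Let $S_2=S_1^+$, formed with respect to the graph on the $U_i$ and $V_j$ that joins every core row to every core column. Write $\boldsymbol\theta_1$ and $\boldsymbol\theta_2$ for the parameters of $S_1$ and $S_2$. Every set of two or more of these variables that includes a non-core variable is linked. By Lemma 3(i) and (ii), the full matrix $X_{ij}=\operatorname{cov}(U_i,V_j)$ in $S_2$ is a generic matrix for the pattern. Moreover:

$(*)$ The moments of order three or four that include a non-core variable are algebraically independent over the field $F_2$ generated by $\boldsymbol\theta_1$ and all moments of order at most two.

*The observable variables.* Form $S_3$ by adding an observable leaf for each vertex of $\Gamma$. The leaf of a row $i$ is a binary child of $U_i$. For a row edge $e=\{i,i'\}$, the leaves of $e$ and $e^*$ are children of $U_i$ and $U_{i'}$, with three and four states respectively. Columns are treated in the same way throughout.

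The *regression function* of an indicator is its conditional expectation given its parents, taken modulo constants. The covariance of two indicators of distinct leaves is the covariance of their regression functions. We describe each new table by the means and regression functions of its indicators, as follows.

The leaf of row $i$ has regression function $\delta_i=\alpha_iU_i$. The leaf of $e=\{i,i'\}$ has two regression functions. Write the first as
$$\eta_e=\nu_eU_iU_{i'}+\nu_e'U_i+\nu_e''U_{i'}.$$
Then $\delta_i,\delta_{i'},\eta_e$ is a basis for the functions of $(U_i,U_{i'})$ modulo constants. We can therefore write the second as
$$\lambda_e\eta_e+\delta_e,\qquad\text{where }\ \delta_e=\mu_{ei}\delta_i+\mu_{ei'}\delta_{i'}.\tag{3}$$
This is the purpose of the third state: a combination of the two indicators has the additive regression function $\delta_e$.

Let $P_e$ be the $3\times3$ matrix of covariances between the regression functions of the probe $e^*$ and the basis $\delta_i,\delta_{i'},\eta_e$. Covariance is nondegenerate on this space, so $P_e$ can replace the probe's nine coefficients. All these changes of parameters are birational over $\mathbb Q(\boldsymbol\theta_2)$. Hence the means and all the $\alpha,\nu,\nu',\nu'',\lambda,\mu$, and entries of the $P_e$ are algebraically independent over $\mathbb Q(\boldsymbol\theta_2)$.

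*The edges of $\Gamma$.* Let $F_3$ be the field generated by the moments of $S_3$ supported on single observable leaves and on edges of $\Gamma$. Equivalently, it is generated by the means and by the covariances along edges.

The three edges at $e^*$ supply $P_e$ and the vector $P_e(\mu_{ei},\mu_{ei'},\lambda_e)^{\mathsf T}$. So the means and the edges at probes generate exactly
$$L=\mathbb Q(\text{means},P,\lambda,\mu).$$
Over $L$, Eq. 3 lets us replace the two regression functions of an edge $e$ by $\delta_e$ and $\eta_e$. A cell $(\sigma,\tau)$ then supplies its *signal* $\operatorname{cov}(\delta_\sigma,\delta_\tau)$. It also supplies zero, one, or three *surplus* covariances, namely those that involve some $\eta$. Thus $F_3$ is generated over $L$ by the signals and the surplus.

Because the rows form a tree, we can choose nonzero $\gamma_i\in L$ so that, for every edge $e=\{i,i'\}$, the function $\delta_e$ is an $L$-multiple of $\gamma_i\delta_i-\gamma_{i'}\delta_{i'}$. Do the same for the columns, and put
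$$Y_{ij}=\gamma_i\alpha_i\,X_{ij}\,\alpha_j\gamma_j.$$
The matrix $X$ is generic over $L(\alpha)$, and rescaling rows and columns preserves Eq. 1. Hence $Y$ is generic over $L$. The signal of each cell is its value in $Y$ times a nonzero element of $L$. Consequently, $L(\text{signals})$ is a free extension of the field generated by the cell values of $Y$.

Next let $L'$ be generated by $F_2$, $L$, and all the $\alpha,\nu,\nu',\nu''$. This field contains the signals, and the moments in $(*)$ remain algebraically independent over it. By Lemma 2(a), they include every moment of order three or four that contains both ends of a tree edge. For $e=\{i,i'\}$ and $e'=\{j,j'\}$, the surplus covariances are the following and their transposes.

* For a cell $(e,j)$, the covariance $\operatorname{cov}(\eta_e,\delta_j)$ is a nonconstant affine function, over $L'$, of $\mathbb E[U_iU_{i'}V_j]$.
* For a cell $(e,e')$, the covariance $\operatorname{cov}(\eta_e,\delta_{e'})$ is such a function of $\mathbb E[U_iU_{i'}V_j]$ and $\mathbb E[U_iU_{i'}V_{j'}]$.
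* For a cell $(e,e')$, the covariance $\operatorname{cov}(\eta_e,\eta_{e'})$ is $\nu_e\nu_{e'}\mathbb E[U_iU_{i'}V_jV_{j'}]$ plus terms in moments of lower order.

No third moment occurs in two covariances of the first two kinds. Indeed, $e$ lies in at most one cell $(e,e')$ by Lemma 2(c). If $(e,j)$ were also a cell with $j\in e'$, then $e,\,j,\,e'^*,\,e'$ would be a 4-cycle. Each fourth moment occurs in only one surplus covariance. So the surplus is algebraically independent over $L'$, and $F_3$ is isomorphic to a free extension of $K$.

*The remaining moments.* We verify the rank hypothesis of Lemma 3(iii) for $S_3$ and $\Gamma$. Note that every signal is nonzero, by Lemma 2(a).

* A row or column needs rank one. It has nonzero covariance with each neighbor, through a signal or a column of some $P_e$.
* A probe $e^*$ needs rank three. Any two of its neighbors have, between them, both of its parents as their parents, and $P_e$ is invertible.
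* An edge $e$ needs rank two. If one of the two neighbors is $e^*$, this follows from the linear independence of $\delta_e$ and $\eta_e$. Otherwise the neighbors are sites $\tau\ne\tau'$. The determinant
$$\operatorname{cov}(\delta_e,\delta_\tau)\operatorname{cov}(\eta_e,\delta_{\tau'})-\operatorname{cov}(\delta_e,\delta_{\tau'})\operatorname{cov}(\eta_e,\delta_\tau)$$
is nonzero, because the two signals are nonzero elements of $L'$ and the two surplus covariances are algebraically independent over $L'$.

Take $S=S_3^+$. By Lemma 3(i) and (iii), $F(S)$ is a free extension of $F_3$. The longest directed paths in $S$ run from $R_\rho$ through $C_c$ and $V_j$ to a leaf. □

## 6 Gaussian Networks

Gaussian regressions are already additive, so the same construction has no surplus.

**Proof of Theorem 1 for Gaussian networks:** Use the graph of $S_1$, and give each pair $U_i,V_j$ that are not both core one new hidden root as a common parent. For core pairs, $X_{ij}=\operatorname{cov}(U_i,V_j)$ has the form of Eq. 1, where $w_{\rho c}$ is the variance of $R_\rho$ times the coefficient of $R_\rho\to C_c$. Every other $X_{ij}$ is a product of three parameters that occur in no other entry. Thus $X$ is a generic matrix.

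Attach one observable leaf for each site and two for each probe, with the same parents as in Section 5. The regression functions of the sites are $\delta_i=\alpha_iU_i$ and $\delta_e=\mu_{ei}\delta_i+\mu_{ei'}\delta_{i'}$, and likewise for columns. Replace the four coefficients of a probe by the $2\times2$ matrix $P_e$ of its covariances with $\delta_i$ and $\delta_{i'}$. The covariances along the edges at probes generate $L=\mathbb Q(P,\mu)$, and each cell supplies exactly its signal. The rescaling in Section 5 shows that $L(\text{signals})$ is isomorphic to a free extension of $K$.

Finally, give a new hidden root parent to every pair of observable leaves that does not correspond to an edge of $\Gamma$, including the two leaves of each probe. The covariances along edges do not change. Every other covariance acquires a summand that is a product of three new parameters. Every observable variance contains its own residual variance, and every observable mean contains its own intercept. Taken in this order, these quantities are algebraically independent over $L(\text{signals})$. □

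## 7 Sigmoid Networks

The three-state leaves of Section 5 are not available in a sigmoid network. We use symmetries of the hidden graph instead. The identification step follows the use of Kruskal's theorem by Allman, Matias, and Rhodes (2009).

**Theorem 3** *For every finite group $G$, there is a three-level sigmoid network for which $\mathrm{Br}_u(\mathbb C(M))$ contains $B_0(G)$.*

**Proof:** By Frucht (1939), $G$ is the automorphism group of a finite simple graph $\Delta$. Take a hidden root for each vertex of $\Delta$. For each edge, take a hidden unit whose parents are its two ends. Let $n$ be the number of hidden units, and let $r=2^n$. Add three blocks of $r$ observable units, each unit having all hidden units as parents.

The group $G'=(\mathbb Z/2)^n\rtimes G$ acts on the parameters by flipping and permuting hidden units. Flipping unit $i$ negates $a_i$ and its incoming weights, and replaces $(a_k,b_{ik})$ by $(a_k+b_{ik},-b_{ik})$ for each child $k$. On the exponentials $\boldsymbol\theta$, this action is by Laurent monomials. It preserves $W$. It is faithful, as the weights of any one observable unit show.

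We claim that $\mathbb C(M)=\mathbb C(\boldsymbol\theta)^{G'}$. The theorem then follows from (B3), because $G'\to G$ splits. To prove the claim, consider the complex $\boldsymbol\theta$ that satisfy the following conditions.

1. All conditional probabilities are defined and nonzero.
2. The table of each block given the hidden configuration $s\in\{0,1\}^n$ has rank $r$.
3. The odds $\omega(s)$ of the first observable unit satisfy $\omega(s)\omega(s')=\omega(s'')\omega(s''')$ only if $s+s'=s''+s'''$ in $\mathbb Z^n$.
4. Two distinct hidden units have nonzero covariance exactly when they are an edge and one of its ends, or two edges with a common end.

Each condition holds on a dense open set. For the second, give all units of a block the same parameters, with $r$ distinct success probabilities, and use a Vandermonde determinant. It suffices to show that any two such values $\boldsymbol\theta,\boldsymbol\theta'$ with the same $W$ lie in one orbit of $G'$.

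A three-way array that is a sum of $r$ rank-one terms, with linearly independent factors in each of the three positions, determines those terms. This is the full-rank case of Kruskal's (1977) theorem, and it holds over $\mathbb C$. Hence some permutation $\pi$ of $\{0,1\}^n$ carries the hidden distribution and all observable odds under $\boldsymbol\theta$ to those under $\boldsymbol\theta'$.

By condition 3, $\pi$ preserves the relations $s+s'=s''+s'''$. Writing $\varepsilon_i$ for the unit vectors, we obtain by induction
$$\pi(s)=\pi(0)+\sum_is_i\big(\pi(\varepsilon_i)-\pi(0)\big).$$
The $n$ differences are nonzero. They have disjoint supports, because $\pi$ takes values in $\{0,1\}^n$. So $\pi$ is a permutation of the units combined with flips.

Flips change only the signs of covariances, so this permutation preserves the graph of correlated pairs in condition 4. In that graph, the neighbors of a vertex of $\Delta$ form a clique, whereas the neighbors of an edge do not. The permutation therefore maps vertices to vertices and preserves incidence. Thus $\pi\in G'$, and we may act by it to make $\pi$ the identity. The two parameter values then give every unit the same conditional odds, so they are equal. □
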